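# Perturbed Bayesian Inference at the Optimal Rate in Regular, Non-Regular and Singular Models

Claude

*Autonomous unpublished manuscript*

Let $(Y_t)_{t\ge1}$ be a data stream, $\{f_\theta,\theta\in\mathbb R^d\}$ a model and $K$ its excess Kullback–Leibler divergence. For i.i.d. data and smooth regular models, Gerber and Heine built $N$-point distributions, updated at bounded cost, that converge almost surely to the minimizer of $K$ at rate $\log(t)^{(1+\varepsilon)/2}t^{-1/2}$. Their result requires $N$ to exceed an unknown threshold that is exponential in $d$. We construct $N$-point distributions such that (i) each observation is read once; (ii) an update takes $N+2$ likelihood evaluations and bounded time and memory; and (iii) for every $N\ge1$, on their support, $K=O(\log\log t/t)$ almost surely and $K=O(1/t)$ in probability. In regular models this gives the rates $(\log\log t/t)^{1/2}$ and $t^{-1/2}$, and no estimator can remove the iterated logarithm. The result also covers mixing observations, non-differentiable likelihoods, change-point models and overfitted mixtures.

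**Keywords:** online inference, law of the iterated logarithm, singular models, streaming data

## 1 Introduction

Suppose that observations cannot be stored, that the likelihood can only be evaluated pointwise, and that the expected log-likelihood has many local maxima. Gerber and Heine (2018), hereafter GH, showed that the global maximizer $\theta_\star$ can still be learnt at a nearly parametric rate. Their perturbed posterior distributions (PPDs) follow Bayes' rule on a finite support, which is moved at geometrically spaced times with the help of auxiliary particles.

Theorem 1 of GH has three limitations. The rate loses a power of $\log t$. The support must fill a grid whose mesh depends on the unknown curvature of the model. Finally, the grid shrinks isotropically at a preset speed, which ties the method to regular models with a unique maximizer. We keep the architecture of their method, change the rule that moves the support, and remove all three limitations.

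### 1.1 Summary of the main results

Our sequence $(\tilde\pi^N_t)$ depends on a degree $m$ and a threshold $\xi$, and has the following properties.

**Property 1.** $\tilde\pi^N_t$ is a function of $Y_1,\dots,Y_t$.

**Property 2.** Processing $Y_t$ takes at most $N+2$ likelihood evaluations, and time and memory at most $cN$, where $c$ depends only on $(d,m)$.

**Property 3.** Under Assumptions B1–B3 below, for $m$ and $\xi$ large enough and every $N\ge1$, the largest value of $K$ on the support of $\tilde\pi^N_t$ is $O(\log\log t/t)$ almost surely and $O(1/t)$ in probability.

Under the assumptions of GH, the choice $m=\xi=1$ always works. The two results compare as follows.

| | GH, Theorem 1 | This paper |
|---|---|---|
| Almost sure rate, regular models | $\log(t)^{(1+\varepsilon)/2}t^{-1/2}$ | $(\log\log t/t)^{1/2}$, optimal |
| Rate in probability, regular models | as above | $t^{-1/2}$ |
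| Evaluations per observation | model dependent, more than $4^d$ | $3$, for $N=1$ |
| Log-likelihood | three times differentiable | may be discontinuous |
| Minimizer of $K$ | unique, non-degenerate | may be degenerate and non-isolated |
| Observations | i.i.d. | $\beta$-mixing |

These results are asymptotic and concern a new algorithm. The constant in Property 3 and the burn-in time are very large, and we make no claim about practical performance. In smooth regular models, a correction costing $(d+1)^2$ further evaluations gives the leading constant of the maximum likelihood estimator (Corollary 2).

### 1.2 Related approaches

To our knowledge, the theorem of GH is the best earlier rate for global estimation from likelihood values at bounded cost. Gerber and Douc (2022) propose a particle filter for this task. They prove consistency of its infinite-particle limit and observe the rate $t^{-1/2}$ numerically.

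Dippon and Fabian (1994) couple a global nonparametric estimate with local stochastic approximation. Chen et al. (2024) obtain efficient derivative-free estimators for convex losses. Tadić (2015) gives rates for stochastic gradient methods near degenerate stationary points, which need not be global optima.

In noisy global optimization, tree methods such as that of Bartlett et al. (2019) need growing memory and lose logarithmic factors. Liu et al. (2024) treat objectives comparable to one power of the distance to a unique minimizer. Offline theory for non-regular and singular models is in Ibragimov and Has'minskii (1981) and Watanabe (2009).

Our construction borrows several ideas:

- Estimation by pairwise tests goes back to Le Cam (1973), and voting over blocks to Nemirovsky and Yudin (1983).
- Sharing time among countably many procedures is due to Levin (1973). Assadi and Wang (2020) run tournaments that store a single champion.
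- Our choice of interpolation nodes follows the barycentric spanners of Awerbuch and Kleinberg (2008) and the poised sets of Conn et al. (2009).

The new step is that boundedly many such nodes can follow the sublevel sets of $K$ through all scales, with boundedly many comparisons per scale.

### 1.3 Set-up and preliminaries

The densities $f_\theta(y)$ are positive and jointly measurable, and $(Y_t)$ is stationary. The model may be misspecified. We fix one maximizer $\theta_\star$ of the expected log-likelihood and set
$$S_n(\theta)=\sum_{s=1}^n\log\frac{f_{\theta_\star}}{f_\theta}(Y_s),\qquad K(\theta)=\mathbb E[S_1(\theta)]\in[0,\infty].$$
As in GH, $\Psi_{s:t}(\eta)$ is the posterior obtained from the prior $\eta$ and the observations $Y_{s+1},\dots,Y_t$.

### 1.4 Additional notation and outline of the paper

We write $\|\cdot\|$ for the maximum norm, $e_i$ for the coordinate vectors and $\mathsf C=[-1,1]^d$. The relation $F\asymp G$ means that $c^{-1}G\le F\le cG$ for a constant $c$.

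Section 2 defines the algorithm, Section 3 states the results and Section 4 gives examples. The results of Section 3 are proved in the Supplementary Material, which follows the references.

## 2 Perturbed Bayesian inference by duels

### 2.1 Algorithm description

Epoch $p$ consists of the times $2^p<t\le2^{p+1}$ and produces a point $\hat\theta_p$, with $\hat\theta_p=0$ for $p<8$. During this epoch the PPD is
$$\tilde\pi_t^N=\Psi_{2^p:t}\Big(\frac1N\sum_{i=1}^N\delta_{\hat\theta_{p-i}}\Big).$$

The points $\hat\theta_p$ are found by two auxiliary particles. A *duel* with parameters $(n,J)$ places them at two points $\theta,\theta'$ and reads $J$ blocks of $n$ consecutive observations. On each block the particles start with equal weights and follow Bayes' rule. We say that $\theta$ *beats* $\theta'$ *by* $x$ if the final log-odds $\sum_s\log(f_\theta/f_{\theta'})(Y_s)$ exceed $x$ on more than $J/2$ blocks.

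Each occurrence of "beats" in the algorithms is a new duel on new observations. In epoch $p$, the auxiliary particles skip $\tau_p=\lfloor2^{p/2-1}/p^2\rfloor$ observations before each block.

A *box* is a map $T(u)=(a_i+b_iu_i)_{i\le d}$ on $\mathsf C$, with $a,b\in\mathbb Q^d$. Some $b_i$ may vanish. Let $(T_j)_{j\ge1}$ list, for $s=1,2,\dots$ in turn, the boxes with $sa,sb\in\{-s^2,\dots,s^2\}^d$. Every box then appears infinitely often. With $D=\binom{d+m}{d}$, put
$$\lambda_j=2^j,\quad Q_j=(D+1)(2j^2+1)^D,\quad W_j=2^{j+7}Q_j(Q_j+j+2),\quad h_p=\lceil2\log p\rceil.$$

**Algorithm 1** (epoch $p\ge8$)

1. For $h=1$ and then for $h=h_p$, run the following tournament. Set the champion $\vartheta_{p,h}$ to $0$. For $j=1,2,\dots$, as long as $hW_j\le2^{p/2}$, make attempt $j$:
   - Let $k_j=\lfloor\log_2(2^p/(hW_j))\rfloor$, and let $\theta$ be the output of Algorithm 2 with input $(j,h,k_j)$.
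   - If $\theta$ beats $\vartheta_{p,h}$ by $\lambda_j$, with $(n,J)=(2^{k_j},8(Q_j+j+h))$, set $\vartheta_{p,h}\leftarrow\theta$.
2. If $\vartheta_{p,h_p}$ beats $\vartheta_{p,1}$ by $\xi$, with $(n,J)=(\lfloor2^{p-5}/h_p\rfloor,8h_p)$, return $\hat\theta_p=\vartheta_{p,h_p}$. Otherwise return $\hat\theta_p=\vartheta_{p,1}$.

The first tournament is the more precise and yields the rate in probability. The second is the more reliable and yields the almost sure rate.

### 2.2 Updating the support

Let $\phi(u)\in\mathbb R^D$ list the monomials of degree at most $m$. For *nodes* $u^{1:D}\in\mathsf C^D$ put
$$V(u^{1:D})=|\det(\phi(u^1),\dots,\phi(u^D))|.$$
If $V(u^{1:D})>0$, there are Lagrange polynomials $L_1,\dots,L_D$ such that $P=\sum_iP(u^i)L_i$ for every polynomial $P$ of degree at most $m$.

For $z\in\{-j^2,\dots,j^2\}^D$, the *candidate* $v_z$ is the lexicographically smallest point of
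$$\{u\in\mathsf C:\ |jL_i(u)-z_i|\le1/2\ \text{ for all }i\}.\tag{1}$$
If this set is empty, we put $v_z=u^1$. The candidates thus form a grid in Lagrange coordinates, which adapts to the shape of the set occupied by the nodes.

Fix $u_0^{1:D}$ with $V(u_0^{1:D})>0$. In Algorithm 2, points of $\mathsf C$ duel through their images under $T_j$.

**Algorithm 2** (descent, with input $(j,h,k)$)

Set $u^{1:D}=u_0^{1:D}$. For each level $l=0,\dots,k-1$, perform Steps 1–3 with $(n,J)=(2^l,8(Q_j+j+h+k-l))$.

1. Set $v^\ast=u^1$. For each $z$ in turn, if $v_z$ beats $v^\ast$ by $\lambda_j$, set $v^\ast\leftarrow v_z$.
2. Set $w^{1:D}=u^{1:D}$. For $i=1,\dots,D$, go through all $z$, and call $v_z$ *retained* unless $v^\ast$ beats it by $2\lambda_j$. Replace $w^i$ by the first retained candidate that maximizes the resulting $V(w^{1:D})$. If no retained candidate gives a positive value, leave $w^i$ unchanged.
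3. Set $u^{1:D}\leftarrow w^{1:D}$.

Return $T_j(v^\ast)$.

### 2.3 Scheduling and cost

Each level contains exactly $Q_j$ duels, so the positions of all blocks are deterministic. Count the challenge of the champion as level $k=k_j$. Then the blocks of attempt $j$ contain at most
$$\sum_{l=0}^k8Q_j(Q_j+j+h+k-l)2^l\le16hQ_j(Q_j+j+2)2^k\le2^{p-j-3}$$
observations. Since $k<p$, the number of these blocks is at most $8p^2hQ_j(Q_j+j+2)\le2^{-j-4}p^22^{p/2}$.

Including the last duel, epoch $p$ therefore has at most $p^22^{p/2}$ blocks. They contain at most $2^{p-1}$ observations, and at most $2^{p-1}$ more are skipped. Hence the schedule fits in the epoch, and Property 1 holds.

We count real numbers as unit storage. Arithmetic, comparisons, integer parts, $\exp$, $\log$ and real roots of univariate polynomials of bounded degree count as elementary operations. The point $v_z$ is defined from $(u^{1:D},j,z)$ by a fixed first-order formula over the reals. By quantifier elimination (Basu et al., 2006), it is computed in a number of operations depending only on $(d,m)$. For $m=1$ this is linear programming.

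Candidates are recomputed when needed and are never stored together. A duel stores only its two points, one sum and some counters. This gives Property 2.

## 3 Convergence results

### 3.1 Assumptions

Let $\beta(n)$ be the supremum over $t$ of the total variation distance between the joint law of $(Y_s)_{s\le t}$ and $(Y_s)_{s\ge t+n}$ and the product of their laws.

**Assumption B1.** $\beta(n)=O(n^{-\nu})$ for some $\nu>1$.

**Assumption B2.** There are a constant $B>0$ and a Borel neighbourhood $U$ of $\theta_\star$, not necessarily bounded or connected, such that:

1. $K(\theta)<\infty$ and $\operatorname{Var}S_n(\theta)\le BnK(\theta)$ for all $\theta\in U$ and $n\ge1$;
2. $\sup_{\theta\notin U}\mathbb P(S_n(\theta)\le x)\to0$ as $n\to\infty$, for every $x\in\mathbb R$.

**Assumption B3.** There are real analytic functions $g_1,\dots,g_q$ and real exponents $\alpha_1,\dots,\alpha_q>0$ such that, on some neighbourhood of $\theta_\star$,
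$$K\asymp\max_{r\le q}|g_r|^{\alpha_r}.$$

Assumption B2.1 is a Bernstein condition. In B2.2 the supremum is outside the probability, so no uniform law of large numbers is needed. Assumption B3 holds whenever $K$ is analytic, but it also allows discontinuous $K$. The algorithm uses none of $B$, $U$, $g_r$ and $\alpha_r$.

Define
$$\xi_\star=\inf\Big\{x>0:\ \limsup_{n\to\infty}\,\sup_{\theta\in U}\mathbb P(S_n(\theta)<-x)<1/2\Big\}.$$
Chebyshev's inequality bounds this probability by $B/(4x)$, so $\xi_\star\le B/2$. For well-specified i.i.d. data, Markov's inequality bounds it by $e^{-x}$, so $\xi_\star\le\log2<1$.

### 3.2 Convergence rate of perturbed posterior distributions

Write $U(x)=\{\theta\in U:K(\theta)\le x\}$.

**Theorem 1.** *Assume B1–B3. There is an integer $m_\star$ such that the following statements hold for all $m\ge m_\star$, $N\ge1$ and $\xi>0$.*

1. *There is a non-random $C<\infty$ such that, almost surely,*
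$$\tilde\pi^N_t\big(U(C\log\log t/t)\big)=1\quad\text{for all large }t.$$
2. *If $\xi>\xi_\star$ then, for every sequence $M_t\to\infty$,*
$$\mathbb P\Big(\tilde\pi^N_t\big(U(M_t/t)\big)=1\Big)\to1.$$

*If the $g_r$ are polynomials of degree at most $m_0$, with $m_0\ge1$, one can take $m_\star=m_0$.*

To compare with GH, consider the following conditions.

- **R1.** Near $\theta_\star$, $|\log(f_\theta/f_{\theta'})(Y_1)|\le\dot m(Y_1)\|\theta-\theta'\|$ almost surely, with $\mathbb E[\dot m(Y_1)^2]<\infty$.
- **R2.** Near $\theta_\star$, $K(\theta)\asymp\|\theta-\theta_\star\|^2$.
- **R3.** For every $\epsilon>0$, one of the following holds:
  - there are tests $\varphi_n(Y_{1:n})$ with $\mathbb E\varphi_n\to0$ and $\sup_{\|\theta-\theta_\star\|\ge\epsilon}\mathbb E[(1-\varphi_n)e^{-S_n(\theta)}]\to0$;
  - $\inf_{\|\theta-\theta_\star\|\ge\epsilon}K(\theta)>0$, and $\sup_\theta|S_n(\theta)/n-K(\theta)|\to0$ in probability.

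Assumptions A1–A5 of GH imply all three. Indeed, R1 is part of their A3, the first form of R3 is their A4, and R2 follows from their A5 by Taylor's formula. Their A6 and A7 are not needed.

**Corollary 1.** *Let the observations be i.i.d., assume R1–R3, and take $m=\xi=1$. For every $N\ge1$ there is a non-random $C$ such that, almost surely,*
$$\tilde\pi^N_t\Big(\|\theta-\theta_\star\|\ge C\sqrt{\log\log t/t}\Big)=0\quad\text{for all large }t.$$
*Moreover, $\tilde\pi^N_t(\|\theta-\theta_\star\|\ge M_tt^{-1/2})\to0$ in probability whenever $M_t\to\infty$.*

In their Section 3.1, GH ask whether their classical conditions can be replaced by those of van der Vaart (1998, Chapter 5), which do not require a smooth likelihood. The hypotheses of Theorems 5.7 and 5.23 in that book imply R1–R3, so the answer is positive for the present construction.

### 3.3 Point-estimators

The bounds of Corollary 1 hold for the whole support, and hence for the mean and the mode of $\tilde\pi^N_t$. For smooth models, the classical one-step correction (van der Vaart, 1998, Section 5.7) also gives the exact constant. We use the following condition, which is implied by A3 and A5 of GH.

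- **R4.** $\mathbb E[\dot m(Y_1)^3]<\infty$. Near $\theta_\star$, $\log f_\theta(y)$ is $C^3$ in $\theta$, with third derivatives dominated by an integrable function. The matrix $H_\star=-\mathbb E[\nabla^2\log f_{\theta_\star}(Y_1)]$ exists and is positive definite.

For $t$ in epoch $p$, let $c_t=\hat\theta_{p-1}$. Let $\nabla_t(\theta)$ be the vector with coordinates $t\log(f_{\theta+e_i/t}/f_\theta)(Y_t)$, and let $H_t$ be the matrix with columns $-t^{1/4}\nabla_t(c_t+t^{-1/4}e_i)$. Write $\bar c_t,\bar\nabla_t,\bar H_t$ for the running averages of $c_t,\nabla_t(c_t),H_t$. Whenever $\bar H_t$ is invertible, set $\check\theta_t=\bar c_t+\bar H_t^{-1}\bar\nabla_t$.

**Corollary 2.** *In the setting of Corollary 1, assume also R4, and let $\dot\ell=\nabla\log f_{\theta_\star}$. Then, almost surely,*
$$\check\theta_t-\theta_\star=H_\star^{-1}\frac1t\sum_{s=1}^t\dot\ell(Y_s)+o\Big(\sqrt{\log\log t/t}\Big).$$

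Thus $\check\theta_t$ obeys the same law of the iterated logarithm as a strongly consistent maximum likelihood estimator.

### 3.4 Optimality of the rate

The iterated logarithm is necessary even without computational constraints. Farrell (1964) and Duchi and Haque (2024) proved this for time-uniform confidence bounds. We adapt the latter's idea of accumulating testing errors across scales to obtain an almost sure statement.

**Proposition 1.** *Under $\mathbb P_\theta$, let the observations be i.i.d. with density $f_\theta$. Fix $i\le d$ and $\alpha,c>0$. Suppose that $\mathrm{KL}(f_\theta\,\|\,f_{\theta+xe_i})\le cx^\alpha$ for all $\theta$ in an open set $O$ and all $x\in(0,x_0)$. Then, for any real-valued estimators $\zeta_t=\zeta_t(Y_{1:t})$ and Lebesgue almost every $\theta\in O$,*
$$\mathbb P_\theta\Big(|\zeta_t-\theta_i|=o\big((\log\log t/t)^{1/\alpha}\big)\Big)=0.$$

Taking for $\zeta_t$ a marginal median gives the same bound for any sequence of data-dependent distributions. The case $\alpha=2$ matches Corollary 1.

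## 4 Examples

Both examples are well specified and i.i.d., so $\xi=1$ is admissible. In this situation Markov's inequality gives
$$\mathbb P(S_n(\theta)\le x)\le e^{x/2}\Big(\int\sqrt{f_\theta f_{\theta_\star}}\Big)^n.$$
Hence B2.2 holds if this Hellinger affinity stays away from one outside $U$.

### 4.1 A change-point model

Let $Y=(Z,X)$, with $X$ uniform on $(0,1)$ and $Z=\mu_{\theta_\star}(X)+\varepsilon$. Here $\varepsilon$ is an independent standard normal variable and
$$\mu_\theta(x)=\theta_1\mathbb 1(x\le\theta_3)+\theta_2\mathbb 1(x>\theta_3).$$
Assume $\theta_{\star1}\ne\theta_{\star2}$ and $0<\theta_{\star3}<1$. With $\delta=\mu_\theta-\mu_{\theta_\star}$, we have $S_1(\theta)=\delta(X)^2/2-\delta(X)\varepsilon$. On a small ball $U$ this gives B2.1 and
$$K(\theta)\asymp\max\big(|\theta_1-\theta_{\star1}|^2,\ |\theta_2-\theta_{\star2}|^2,\ |\theta_3-\theta_{\star3}|\big).$$
The affinity $\int_0^1e^{-\delta^2/8}$ tends to one only if $\mu_\theta\to\mu_{\theta_\star}$ in measure, which forces $\theta\to\theta_\star$.

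Theorem 1 therefore applies with $m=\xi=1$. The algorithm of Corollary 1, unchanged, locates the change-point at rate $1/t$ in probability and $\log\log t/t$ almost surely. The latter rate is optimal by Proposition 1 with $\alpha=1$.

### 4.2 Mixture of logistic regression models

GH study this model numerically, but it violates their uniqueness assumption. Let $Z\in\{0,1\}$ and $X=(1,\tilde X)$, where $\tilde X$ is bounded and has a Lebesgue density. With softmax weights $\omega_i$, let
$$\mathbb P_\theta(Z=1\mid X=x)=\mu_\theta(x)=\sum_{i=1}^I\frac{\omega_i}{1+e^{-b_i^\top x}}.$$
We assume only that $\mu_{\theta_\star}$ is not constant. In particular, $I$ may exceed the true number of components. The function $K$ is an integral of a jointly analytic function over a compact set, so it is analytic and B3 holds.

Let $U_\eta=\{\theta:\eta\le\mu_\theta(X)\le1-\eta\text{ a.s.}\}$, which is a neighbourhood of $\theta_\star$ for small $\eta$. On this set $|S_1(\theta)|\le|\mu_\theta(X)-\mu_{\theta_\star}(X)|/\eta$, and Pinsker's inequality gives B2.1.

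It remains to find $\eta$ such that the affinity stays away from one outside $U_\eta$. If there were none, we could choose $\theta_k\notin U_{1/k}$ with $\mu_{\theta_k}(X)\to\mu_{\theta_\star}(X)$ in probability. Along a subsequence, the weights converge, and each $b_i$ either converges or diverges in a limiting direction.

No component can have both a positive limiting weight and a convergent $b_i$, since $\theta_k$ would then stay in some $U_\eta$. So the limit of $\mu_{\theta_k}(X)$ takes finitely many values. But $\mu_{\theta_\star}(X)$ has no atoms, because $\mu_{\theta_\star}$ is analytic and not constant. This contradiction proves B2.2, and Theorem 1 applies.

## 5 Conclusion

With a bounded cost per observation and likelihood values alone, one can attain the optimal almost sure rate together with the parametric rate in probability. The number of particles need not grow with the dimension, and the model need not be regular.

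Two questions remain. The first is whether the burn-in time can be made practical for structured models. The second is whether both parts of Theorem 1 can hold at bounded cost in singular models when no upper bound on $m_\star$ is known.

# Supplementary Material: Proofs

## S1 Additional notation

Let $\sigma^2=8B$. For $\theta\in U$, put $s_n^\pm(\theta)=nK(\theta)\pm\sigma\sqrt{nK(\theta)}$. Since $\sigma\sqrt x\le x/4+\sigma^2$,
$$\tfrac34nK(\theta)-\sigma^2\le s_n^-(\theta)\le s_n^+(\theta)\le\tfrac54nK(\theta)+\sigma^2,\qquad\theta\in U.\tag{S.1}$$

By B2.2, there are $\gamma_n\in[-\infty,\infty)$ with $\gamma_n\to\infty$ and $\sup_{\theta\notin U}\mathbb P(S_n(\theta)<\gamma_n)\le1/8$. For $\theta\notin U$, put $s_n^-(\theta)=\gamma_n$ and $s_n^+(\theta)=\infty$. Using Chebyshev's inequality on $U$, we get for every $\theta$
$$\mathbb P(S_n(\theta)<s_n^-(\theta))\le1/8,\qquad\mathbb P(S_n(\theta)>s_n^+(\theta))\le1/8.\tag{S.2}$$

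A duel with threshold $x$ is *correct* if both of the following implications hold:
$$\begin{aligned}\theta\text{ beats }\theta'\text{ by }x&\ \Longrightarrow\ s_n^+(\theta')-s_n^-(\theta)>x,\\ \theta\text{ does not beat }\theta'\text{ by }x&\ \Longrightarrow\ s_n^-(\theta')-s_n^+(\theta)\le x.\end{aligned}\tag{S.3}$$

Let $\mathbb P'$ be the law under which the blocks of epoch $p$ are independent and keep their marginal laws. As in Yu (1994), we detach the blocks one at a time using the definition of $\beta$. By Section 2.3, the two laws of the blocks differ in total variation by at most
$$\delta_p=p^22^{p/2}\beta(\tau_p+1)=O\big(p^{2+2\nu}2^{-(\nu-1)p/2}\big).\tag{S.4}$$
This sequence is summable.

## S2 Preliminary results

### S2.1 Reliability of a duel

**Lemma S1.** *Under $\mathbb P'$, and conditionally on the earlier blocks, a duel is incorrect with probability at most $e^{-J/8}$.*

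*Proof.* The $J$ log-odds are conditionally independent copies of $S_n(\theta')-S_n(\theta)$. If $s_n^+(\theta')-s_n^-(\theta)\le x$, then by (S.2) each exceeds $x$ with probability at most $1/4$. If $s_n^-(\theta')-s_n^+(\theta)>x$, then each exceeds $x$ with probability at least $3/4$. Hoeffding's inequality gives the bound in both cases. In the remaining case the duel is always correct. ∎

### S2.2 Geometry of the sublevel sets

A set or function is *definable* if it is first-order definable, with real parameters, in the real field expanded by restricted analytic functions and all real power functions. We use the following theorem.

**Theorem (Miller, 1994).** *Every definable subset of $\mathbb R$ is a finite union of points and intervals. Every definable function $F:(0,x_0)\to(0,\infty)$ satisfies $F(x)\sim cx^\rho$ as $x\downarrow0$, for some $c>0$ and $\rho\in\mathbb R$.*

**Lemma S2.** *Assume B3. There are a box $T$ with $T(\mathsf C)\subset U$, polynomials $P_1,\dots,P_q$ and a constant $A\ge1$ such that $g=\max_r|P_r|^{\alpha_r}$ has a zero in $\mathsf C$ and*
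$$g\le K\circ T\le Ag\quad\text{on }\mathsf C.\tag{S.5}$$
*If the $g_r$ are polynomials, one can take $\deg P_r\le\deg g_r$.*

*Proof.* Since the $P_r$ can be rescaled, it suffices to obtain $K\circ T\asymp g$. If the $g_r$ are polynomials, take a small box containing $\theta_\star$ and put $P_r=g_r\circ T$.

In general, let $O\ni\theta_\star$ be an open cube whose closure lies in $U$ and in the interior of the neighbourhood given by B3. Put $g_0=\max_r|g_r|^{\alpha_r}$. The set $Z=\{\theta\in O:g_0(\theta)=0\}$ is definable and contains $\theta_\star$.

We first isolate a zero. If $Z$ is infinite, one of its coordinate projections is infinite. By Miller's theorem this projection contains an interval, and hence a rational number. Fix the coordinate at that value, and repeat with the resulting non-empty slice of $Z$. After at most $d$ steps we obtain an affine subspace $E$, defined by fixing some coordinates at rational values, such that $Z\cap E$ is finite and non-empty.

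Let $\theta^\circ\in Z\cap E$. If $E$ is a point, take $T\equiv\theta^\circ$ and $P_r=0$. Otherwise, the function
$$x\mapsto\min\{g_0(\theta):\theta\in E,\ \|\theta-\theta^\circ\|=x\}$$
is definable and positive for small $x$. Hence $g_0(\theta)\ge c\|\theta-\theta^\circ\|^\rho$ on $E$ near $\theta^\circ$, for some $c,\rho>0$.

Choose $m'$ with $(m'+1)\alpha_r>\rho$ for all $r$, and let $\tilde g_r$ be the Taylor polynomial of degree $m'$ of $g_r$ at $\theta^\circ$. On $E$ near $\theta^\circ$ we then have $|g_r-\tilde g_r|\le\frac12g_0^{1/\alpha_r}$. Thus $|\tilde g_r|\le\frac32g_0^{1/\alpha_r}$ for every $r$, and $|\tilde g_r|\ge\frac12g_0^{1/\alpha_r}$ for an index attaining the maximum in $g_0$. It follows that $\max_r|\tilde g_r|^{\alpha_r}\asymp g_0\asymp K$ there. Take a small box with $\theta^\circ\in T(\mathsf C)\subset E\cap O$, and put $P_r=\tilde g_r\circ T$. ∎

We let $m_\star\ge1$ bound the degrees of the $P_r$, and we fix $m\ge m_\star$. Define
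$$G(\epsilon)=\{u\in\mathsf C:g(u)\le\epsilon\},\qquad\Delta(\epsilon)=\max\{V(u^{1:D}):u^{1:D}\in G(\epsilon)^D\}.$$

**Lemma S3.** *The constant $\Gamma=\sup_{\epsilon>0}\Delta(24A\epsilon)/\Delta(\epsilon)$ is finite.*

*Proof.* The function $g$ is continuous and has a zero in $\mathsf C$. So $G(\epsilon)$ has non-empty interior, and $\Delta(\epsilon)>0$. The function $\Delta$ is definable, so by Miller's theorem the ratio has a finite limit as $\epsilon\downarrow0$. For $\epsilon\ge\epsilon_0$, the ratio is at most $\Delta(\infty)/\Delta(\epsilon_0)$. ∎

### S2.3 A preliminary result for the descent

Put
$$\kappa=\min\Big\{\frac1{2\,D!\,\Gamma},\ \frac{V(u_0^{1:D})}{\Delta(\infty)}\Big\},\qquad R_j=12A(2Dj)^{\max_r\alpha_r}.$$
Call $j$ *good* if $T_j=T$ and
$$j\ge\frac1\kappa,\qquad\frac{D\,D!\,(1+1/\kappa)^{D-1}}j\le\frac1{2\Gamma},\qquad\frac Dj(12A)^{1/\alpha_r}\le1-2^{-1/\alpha_r}\ \text{ for all }r,\tag{S.6}$$
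$$\lambda_j\ge\max\{4\sigma^2R_j,\ \max_{\mathsf C}g\}.\tag{S.7}$$
These inequalities hold for all large $j$, because $R_j$ grows polynomially. Hence infinitely many $j$ are good.

**Lemma S4.** *If $j$ is good and all duels of Algorithm 2 are correct, its output belongs to $U(6\lambda_j2^{-k})$.*

*Proof.* Write $\lambda=\lambda_j$, and write $K(u)$ for $K(T(u))$. At level $l$ put $\epsilon=\lambda2^{-l}$. We show by induction that the level starts with
$$u^{1:D}\in G(12\epsilon)^D,\qquad V(u^{1:D})\ge\kappa\Delta(12\epsilon).\tag{S.8}$$
For $l=0$ we have $G(12\epsilon)=\mathsf C$, so this follows from the definition of $\kappa$. Assume (S.8) at level $l$.

*Accuracy of the duels.* Every point $v$ that duels at this level has $|L_i(v)|\le2j$ for all $i$. Interpolation gives $|P_r(v)|\le2Dj(12\epsilon)^{1/\alpha_r}$, and so $K(v)\le R_j\epsilon$ by (S.5). With $n=2^l$, (S.7) yields
$$\sigma\sqrt{nK(v)}\le\sigma\sqrt{R_j\lambda}\le\lambda/2.$$
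Hence (S.3) gives
$$\begin{aligned}v\text{ beats }v'\text{ by }x\lambda&\ \Longrightarrow\ K(v')-K(v)>(x-1)\epsilon,\\ v\text{ does not beat }v'\text{ by }x\lambda&\ \Longrightarrow\ K(v')-K(v)\le(x+1)\epsilon.\end{aligned}\tag{S.9}$$

*Existence of well-spread candidates.* Choose $y^{1:D}\in G(\epsilon/(2A))^D$ with $V(y^{1:D})=\Delta(\epsilon/(2A))$. By Cramer's rule and (S.8),
$$|L_i(y^s)|\le\frac{\Delta(12\epsilon)}{V(u^{1:D})}\le\frac1\kappa\le j.$$
So $y^s$ lies in one of the sets (1). The corresponding candidate $v^s$ satisfies $|L_i(v^s)-L_i(y^s)|\le1/j$ for all $i$. By interpolation and (S.6),
$$|P_r(v^s)|\le\Big(\frac\epsilon{2A}\Big)^{1/\alpha_r}+\frac Dj(12\epsilon)^{1/\alpha_r}\le\Big(\frac\epsilon A\Big)^{1/\alpha_r}.$$
Therefore $K(v^s)\le\epsilon$ for $s=1,\dots,D$.

Next,
$$|\det(L_i(y^s))_{i,s}|=\frac{V(y^{1:D})}{V(u^{1:D})}\ge\frac{\Delta(\epsilon/(2A))}{\Delta(12\epsilon)}\ge\frac1\Gamma.$$
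Replacing the $y^s$ by the $v^s$ changes each of the $D!$ terms of this determinant by at most $D(1+1/\kappa)^{D-1}/j$. By (S.6), the total change is at most $1/(2\Gamma)$. Hence
$$V(v^{1:D})\ge\frac12V(y^{1:D})\ge\frac{\Delta(12\epsilon)}{2\Gamma}.\tag{S.10}$$

*The retained candidates.* By (S.9), $K(v^\ast)$ never increases during Step 1, and it is at most $K(v_z)+2\epsilon$ once $v_z$ has been examined. Since $K(v^1)\le\epsilon$, Step 1 ends with
$$K(v^\ast)\le3\epsilon.\tag{S.11}$$
By (S.9) again, a retained candidate has $K\le6\epsilon$, and a candidate that is not retained has $K>\epsilon$. In particular, $v^1,\dots,v^D$ are retained in each of the $D$ passes of Step 2.

*The new nodes.* Step 2 keeps $V(w^{1:D})$ positive. In pass $i$, the determinant is therefore a non-zero linear form in its $i$th column. The vectors $\phi(v^s)$ form a basis by (S.10), so this form is non-zero at one of them. Thus every $w^i$ is replaced by a retained candidate, and it lies in $G(6\epsilon)$.

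Let $\psi_i$ be the $i$th Lagrange polynomial of the tuple obtained after pass $i$. The maximality of $w^i$ gives $|\psi_i(v^s)|\le1$ for all $s$. Also, $\psi_i(w^i)=1$ and $\psi_i(w^s)=0$ for $s<i$. For the final nodes, the matrix $(\psi_i(w^s))_{i,s}$ is therefore triangular with determinant one. Since $(\psi_1,\dots,\psi_D)$ is a linear image of $\phi$,
$$\frac{V(v^{1:D})}{V(w^{1:D})}=|\det(\psi_i(v^s))_{i,s}|\le D!.$$
With (S.10), this gives $V(w^{1:D})\ge\kappa\Delta(12\epsilon)\ge\kappa\Delta(6\epsilon)$. Hence (S.8) holds at level $l+1$.

The lemma follows from (S.11) at level $k-1$. ∎

### S2.4 A preliminary result for the tournaments

**Lemma S5.** *Let $j$ be good and put $C_j=208\lambda_jW_j$. For all large $p$ and $h\in\{1,h_p\}$,*
$$\mathbb P'\big(\vartheta_{p,h}\notin U(C_jh2^{-p})\big)\le e^{-j-h}.$$

*Proof.* Write $\lambda=\lambda_j$, so that $2\sigma^2\le\lambda$ by (S.7). Write $n_i=2^{k_i}$ for the block length of the challenge in attempt $i$. Then $n_i\ge2^{p/2-1}$, and $n_{i+1}\le n_i/2$ because $W_{i+1}\ge2W_i$. Take $p$ so large that attempt $j$ is made and that $\gamma_n>9\lambda$ for all $n\ge2^{p/2-1}$.

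By Lemma S1, the probability that some duel in an attempt $i\ge j$ is incorrect is at most
$$\sum_{i\ge j}\sum_{s\ge0}Q_ie^{-(Q_i+i+h+s)}\le\frac e{(e-1)^2}e^{-j-h}\le e^{-j-h}.$$
Suppose that all these duels are correct. We claim that, after each attempt $i\ge j$, the champion lies in $U(13\lambda/n_i)$.

For $i=j$, the challenger lies in $U(6\lambda/n_j)$ by Lemma S4, and so it has $s^+_{n_j}\le8\lambda$ by (S.1). If it wins, the claim holds. Otherwise (S.3) shows that the champion $\vartheta$ has $s^-_{n_j}(\vartheta)\le9\lambda$. This forces $\vartheta\in U$, and (S.1) gives $n_jK(\vartheta)\le13\lambda$.

Now let $i>j$. By induction, the champion $\vartheta$ enters the challenge with $n_iK(\vartheta)\le13\lambda/2$, so $s^+_{n_i}(\vartheta)\le9\lambda$. If it stays, the claim holds. If the challenger $\theta$ wins, then $s^-_{n_i}(\theta)<s^+_{n_i}(\vartheta)-\lambda_i$. Hence $\theta\in U$ and, by (S.1),
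$$0\le\tfrac34n_iK(\theta)<\tfrac54n_iK(\vartheta)+2\sigma^2-\lambda_i.$$
This gives $K(\theta)\le2K(\vartheta)$, which proves the claim. It also gives $\lambda_i<10\lambda$, that is, $i\le j+3$.

After attempt $j$, the champion therefore changes at most three times, and each change at most doubles $K$. Since $n_j\ge2^{p-1}/(hW_j)$, the final champion has $K\le104\lambda/n_j\le C_jh2^{-p}$. ∎

## S3 Proof of Theorem 1

Let $n=\lfloor2^{p-5}/h_p\rfloor$ be the block length of the last duel of epoch $p$.

*Part 1.* Fix a good $j$, and note that $e^{-h_p}\le p^{-2}$. By Lemmas S1 and S5, for large $p$ there is an event of $\mathbb P'$-probability at least $1-2p^{-2}$ on which the last duel is correct and $\vartheta_{p,h_p}\in U(C_jh_p2^{-p})$.

On this event $nK(\vartheta_{p,h_p})\le C_j/32$. Either $\hat\theta_p=\vartheta_{p,h_p}$, or (S.3) and (S.1) give
$$s_n^-(\hat\theta_p)\le\xi+s_n^+(\vartheta_{p,h_p})\le\xi+C_j+\sigma^2.$$
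In the second case, $\hat\theta_p\in U$ for large $p$ because $\gamma_n\to\infty$. Then (S.1) gives $nK(\hat\theta_p)\le\frac43(\xi+C_j+2\sigma^2)$.

By (S.4), there is thus a non-random $C'$ such that, for large $p$,
$$\mathbb P\big(\hat\theta_p\notin U(C'h_p2^{-p})\big)\le2p^{-2}+\delta_p.$$
By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. For large $t$ in epoch $p$, the support of $\tilde\pi^N_t$ then lies in $U(C'h_p2^{N-p})$. Since $2^{-p}\le2/t$ and $h_p=O(\log\log t)$, Part 1 follows.

*Part 2.* Fix a good $j$ and $\xi'\in(\xi_\star,\xi)$. By Lemma S5, for large $p$ we have
$$\vartheta_{p,1}\in U(C_j2^{-p})\quad\text{and}\quad\vartheta_{p,h_p}\in U$$
with $\mathbb P'$-probability at least $1-e^{-j}-p^{-2}$.

Condition on such values $\vartheta_{p,1}=\theta'$ and $\vartheta_{p,h_p}=\theta$. On each block of the last duel, the log-odds exceed $\xi$ with probability at most
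$$\mathbb P(S_n(\theta')>\xi-\xi')+\mathbb P(S_n(\theta)<-\xi').$$
Since $nK(\theta')\le C_j/h_p\to0$, the first term tends to zero uniformly, by B2.1. By the definition of $\xi_\star$, the second is at most $1/2-c$ for some $c>0$ and all large $p$.

The number of blocks $8h_p$ tends to infinity. By Hoeffding's inequality, the conditional probability that $\theta$ beats $\theta'$ by $\xi$ therefore tends to zero uniformly. With (S.4), we obtain
$$\limsup_{p\to\infty}\mathbb P\big(\hat\theta_p\notin U(C_j2^{-p})\big)\le e^{-j}.$$
A union bound over the $N$ support points gives
$$\limsup_{t\to\infty}\mathbb P\big(\tilde\pi^N_t(U(M_t/t))<1\big)\le Ne^{-j}.$$
Part 2 follows because there are arbitrarily large good $j$. The last assertion of the theorem follows from Lemma S2. ∎

## S4 Proof of Corollary 1

Let $U$ be a small ball around $\theta_\star$ on which R1 and R2 hold. Assumption B1 is immediate, and B3 holds with $g_r(\theta)=\theta_r-\theta_{\star r}$ and $\alpha_r=2$. Conditions R1 and R2 give B2.1.

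Under the first form of R3, B2.2 follows from
$$\mathbb P(S_n(\theta)\le x)\le\mathbb E\varphi_n+e^x\,\mathbb E[(1-\varphi_n)e^{-S_n(\theta)}].$$
Under the second form it is immediate.

It remains to show that $\xi_\star=0$. Fix $x>0$, take any sequence $\theta_n\in U$, and put $\mu_n=nK(\theta_n)$. Every subsequence has a further subsequence along which $\mu_n\to\mu\in[0,\infty]$.

If $\mu\in\{0,\infty\}$, Chebyshev's inequality gives
$$\mathbb P(S_n(\theta_n)<-x)\le\frac{B\mu_n}{(\mu_n+x)^2}\to0.$$
Otherwise $\|\theta_n-\theta_\star\|=O(n^{-1/2})$, and R1 implies Lindeberg's condition. Along a further subsequence, $S_n(\theta_n)$ converges in law to $\mathcal N(\mu,v)$ with $0\le v\le B\mu$. Since $\mu+x\ge2\sqrt{\mu x}$, the limiting probability is at most $\Phi(-2\sqrt{x/B})<1/2$, where $\Phi$ is the standard normal distribution function.

This bound does not depend on the sequence, so $\xi_\star=0$. Theorem 1 and R2 now give both statements. ∎

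## S5 Proof of Corollary 2

The point $c_t$ depends only on earlier observations. By Corollary 1, $c_t-\theta_\star=O(\sqrt{\log\log t/t})$ almost surely, and the same bound holds for $\bar c_t-\theta_\star$.

In the analysis we may therefore replace $c_t$ by $\theta_\star$ whenever $\|c_t-\theta_\star\|>t^{-1/3}$. Almost surely this changes finitely many terms, which affects the averages by $O(1/t)$.

For $\theta$ near $\theta_\star$ and large $t$, R1 gives $\|\nabla_t(\theta)\|\le\dot m(Y_t)$ and $\|\dot\ell(Y_t)\|\le\dot m(Y_t)$. Condition R4 gives $\mathbb E\dot\ell(Y_1)=0$ and
$$\mathbb E\nabla_t(\theta)=-H_\star(\theta-\theta_\star)+O\big(\|\theta-\theta_\star\|^2+t^{-1}\big),$$
$$\mathbb E\|\nabla_t(\theta)-\dot\ell(Y_t)\|=O\big(\|\theta-\theta_\star\|+t^{-1}\big).$$

By the inequality $\mathbb EX^2\le(\mathbb E|X|\,\mathbb E|X|^3)^{1/2}$, the conditional second moment of $\nabla_t(c_t)-\dot\ell(Y_t)$ is $O(t^{-1/6})$. Also, $H_t$ has conditional mean $H_\star+O(t^{-1/12})$ and conditional variance $O(t^{1/2})$.

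The series $\sum_t t^{-1/6}/t$ and $\sum_t t^{1/2}/t^2$ converge. The $L^2$ martingale convergence theorem and Kronecker's lemma therefore give, almost surely,
$$\bar\nabla_t=\frac1t\sum_{s\le t}\dot\ell(Y_s)-H_\star(\bar c_t-\theta_\star)+o(t^{-1/2}),\qquad\bar H_t\to H_\star.$$
Hence
$$\check\theta_t-\theta_\star=(I_d-\bar H_t^{-1}H_\star)(\bar c_t-\theta_\star)+\bar H_t^{-1}\frac1t\sum_{s\le t}\dot\ell(Y_s)+o(t^{-1/2}).$$
The first term is $o(\sqrt{\log\log t/t})$. By the Hartman–Wintner law of the iterated logarithm, replacing $\bar H_t$ by $H_\star$ in the second term causes an error that is also $o(\sqrt{\log\log t/t})$. ∎

## S6 Proof of Proposition 1

Suppose that the probability exceeds some $\delta>0$ on a bounded set $O'\subset O$ of positive measure. Put
$$\rho_n=4^{-n},\qquad t_n=\Big\lfloor\frac{\delta\log n}{c\,\rho_{n-1}^\alpha}\Big\rfloor,$$
so that $(\log\log t_n/t_n)^{1/\alpha}\asymp\rho_n$. After shrinking $O'$, while keeping its measure positive, we can choose a large $n_0$ such that
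$$A_\theta=\{|\zeta_{t_n}-\theta_i|\le\rho_n\text{ for all }n\ge n_0\}$$
has $\mathbb P_\theta(A_\theta)\ge\delta$ for all $\theta\in O'$.

For $n\ge n_0$, let $E_n(\theta)$ be the event that $n$ is the first index $l\ge n_0$ with $|\zeta_{t_l}-\theta_i|>2\rho_l$. For fixed $\theta$ these events are disjoint, and $E_n(\theta)$ depends only on $Y_{1:t_n}$.

Put $\theta^n=\theta+\rho_{n-1}e_i$. On $A_\theta$ we have
$$|\zeta_{t_l}-\theta^n_i|\le\rho_l+\rho_{n-1}\le2\rho_l\quad(n_0\le l<n),\qquad|\zeta_{t_n}-\theta^n_i|\ge3\rho_n.$$
Thus $A_\theta\subset E_n(\theta^n)$. For $\theta\in O'$, the data processing inequality applied to the indicator of $E_n(\theta^n)$ gives
$$\delta\log\frac1{\mathbb P_{\theta^n}(E_n(\theta^n))}\le t_nc\rho_{n-1}^\alpha+\log2\le\delta\log n+\log2.$$
Therefore $\mathbb P_{\theta^n}(E_n(\theta^n))\ge2^{-1/\delta}/n$.

Let $O''$ be a bounded Borel set containing all the translates $O'+\rho_{n-1}e_i$. Integrating over $O'$, changing variables and summing over $n$, we obtain
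$$\mathrm{Leb}(O'')\ge\int_{O''}\sum_{n\ge n_0}\mathbb P_\theta(E_n(\theta))\,d\theta\ge2^{-1/\delta}\,\mathrm{Leb}(O')\sum_{n\ge n_0}\frac1n=\infty.$$
This contradicts the boundedness of $O''$. ∎
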